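# THE PRICE OF AN UNKNOWN COVARIANCE MATRIX IN JAMES–STEIN ESTIMATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A shrinkage estimator must judge the size of an observation against the size of its error. When the covariance matrix of the error has to be estimated, some of the benefit of shrinking is lost, and we shall ask how much of this loss is unavoidable. Let $X$ be normal in $p\ge3$ dimensions with unknown mean $\xi$ and unknown nonsingular covariance matrix $\Sigma$. Let $S$ be an independent Wishart matrix with $n$ degrees of freedom and expectation $n\Sigma$. The risk of an estimator $\varphi(X,S)$ is

$$\rho(\xi,\Sigma;\varphi)=E(\varphi-\xi)'\Sigma^{-1}(\varphi-\xi).\tag{1}$$

Since $X$ has risk $p$, we call $p-\rho$ the saving. James and Stein [7] showed that with $\Sigma$ known one can save

$$J=(p-2)^2E(X'\Sigma^{-1}X)^{-1}.\tag{2}$$

With $\Sigma$ unknown and $d=n-p+1\ge1$, their estimator

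$$\Big(1-\frac{p-2}{(d+2)X'S^{-1}X}\Big)X\tag{3}$$

saves exactly $Jd/(d+2)$, which is only $J/3$ when $n=p$. We define the efficiency of an estimator, and the best possible efficiency, by

$$e(\varphi)=\inf_{\xi,\Sigma}\frac{p-\rho(\xi,\Sigma;\varphi)}{J},\qquad e(p,n)=\sup_\varphi e(\varphi).\tag{4}$$

Many other estimators better than $X$ have since been found. Lin and Tsai [9] gave generalized Bayes estimators which, like (3) and its positive part, are invariant under the full linear group. Berger, Bock, Brown, Casella and Gleser [1] and Gleser [6] treated other quadratic losses. Chételat and Wells [3] used the Moore–Penrose inverse to improve on $X$ when $p>n\ge3$, and Tsukuma and Kubokawa [12] extended this to matrices of means. We know of no published estimator shown to be more efficient than (3), and of no published determination of the limits of (4).

Our estimators are suggested by a different part of [7], where a covariance matrix is estimated by giving up the full linear group for the triangular group. The same subgroup was used by Giri, Kiefer and Stein [5] in studying Hotelling's test. In section 2 we use it to construct estimators of the mean whose risk can be computed exactly. In section 3 we show, for all $n\ge p\ge3$, that no fully invariant estimator is more efficient than (3), but that $e(p,n)>d/(d+2)$. Section 4 prepares for bounds that apply to all estimators.

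The main results are in sections 5 and 6. In section 5 we prove that if $1\le d\le p^\alpha$, with $\alpha<1/3$ fixed and $p$ large, then

$$\frac{c}{d\log p}\le 1-e(p,n)\le\frac{C}{d\log p}.\tag{5}$$

In this range the fraction $2/(d+2)$ lost by (3) can therefore be reduced by a factor of order $\log p$, and by no more. In particular $e(p,p)\to1$. In section 6 we prove that if $p\to\infty$ and $n/p\to\gamma\in(0,1)$, then $e(p,n)$ tends to

$$\bar e(\gamma)=1-\sigma-\frac{(\sigma-1+\gamma)^2}{4},\qquad\text{where}\quad\sigma\Big(1+\log\frac{\sigma}{1-\gamma}\Big)=1+\gamma.\tag{6}$$

An explicit estimator attains this positive limit, whereas the efficiency of the estimators of [3] tends to zero. We do not obtain the exact value of $e(p,n)$ for fixed $p$ and $n$. This and other questions are listed in section 7.

## 2. Estimators which shrink the first $m$ coordinates

Write $S=YY'$, where $Y$ has $n$ independent $N(0,\Sigma)$ columns. By sufficiency and convexity nothing is gained by letting an estimator depend on $Y$. Since columns can be discarded, $e(p,n)$ is nondecreasing in $n$. Put

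$$q=\min(n,p),\qquad \nu_m=n-m+1,\qquad M_m=n+p+2-2m.$$

A superscript $(m)$ denotes the first $m$ rows, $Y_i$ is the $i$th row of $Y$, and $S_m$ is the upper left $m\times m$ block of $S$. For $m\le q$ let

$$Q_m=X^{(m)\prime}S_m^{-1}X^{(m)},\qquad u_m=Q_m^{-1}Y^{(m)\prime}S_m^{-1}X^{(m)},\qquad w_m=Yu_m.\tag{7}$$

The first $m$ coordinates of $w_m$ are $X^{(m)}/Q_m$, and the others are obtained from these by sample regression. Factor $S=KK'$, where $K$ is $p\times q$, zero above the diagonal and positive on it, and let $z=(K^{(q)})^{-1}X^{(q)}$. If $z^{[m]}$ denotes $z$ with the coordinates after the $m$th replaced by zero, then

$$Q_m=\|z^{[m]}\|^2,\qquad w_m=Kz^{[m]}/Q_m.\tag{8}$$

An estimator of the form

$$\varphi=X-g,\qquad g=Kh(z),\tag{9}$$

is invariant under lower triangular matrices with positive diagonal, so in computing its risk we take $\Sigma=I$. By Bartlett's decomposition the entries of $K$ are then independent, $K_{mm}^2$ is $\chi^2_{\nu_m}$, and those below the diagonal are standard normal. Since $\operatorname{div}_Xg=\operatorname{div}_zh$, Stein's integration by parts [10] gives

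$$p-\rho=E\Delta(X),\qquad \Delta(x)=E\big[2\operatorname{div}h-\|g\|^2\mid X=x\big].\tag{10}$$

We apply this only when, for some $k\ge3$, the function $h$ is locally Lipschitz where $Q_k>0$, with $h=O(Q_k^{-1/2})$ and derivatives $O(Q_k^{-1})$. This justifies the integration. If $\Delta(x)\ge c(p-2)^2/\|x\|^2$ almost everywhere, then $e(\varphi)\ge c$.

Fix $X=x$ with $x_1\neq0$, and let $r_m=\|x^{(m)}\|^2$. The vectors $Y^{(m)\prime}b$ with $b'x^{(m)}=0$ form a space $\mathcal H_m$ of dimension $m-1$, increasing with $m$. Let $\Pi_m$ be the projection on its orthogonal complement, which has dimension $\nu_m$. The vector $y=Y^{(m)\prime}x^{(m)}/r_m$ is $N(0,I/r_m)$ and independent of all these $Y^{(m)\prime}b$. By (7), $u_m\perp\mathcal H_m$ and $u_m-y\in\mathcal H_m$. Hence for $l\le m$

$$u_m=\Pi_my,\qquad u_l=\Pi_l(y+y_0),\tag{11}$$

where $y_0=Y^{(l)\prime}x^{(l)}/r_l-y\in\mathcal H_m$, and $y$ is independent of $(\Pi_l,\Pi_m,y_0)$. In particular

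$$\Pi_mu_l=u_m,\qquad u_l'u_m=\|u_m\|^2=1/Q_m,\qquad r_m/Q_m\sim\chi^2_{\nu_m}.\tag{12}$$

Separating the first $m$ coordinates, we have

$$w_l'w_m=\frac{x^{(m)\prime}w_l^{(m)}}{Q_m}+\sum_{i>m}(Y_iu_l)(Y_iu_m).\tag{13}$$

The first term is $r_m\|\Pi_my\|^2y'\Pi_l(y+y_0)$. The part containing $y_0$ is odd in $y$, and the rest has expectation $\nu_m(\nu_l+2)/r_m$. Each term of the sum has expectation $\nu_m/r_m$. Thus

$$E[w_l'w_m\mid X=x]=\nu_m(n+p+3-l-m)/r_m,\qquad l\le m.\tag{14}$$

Also $\operatorname{div}w_m=(m-2)/Q_m$. For $g=\sum_{m=k}^qa_mw_m$ with $k\ge3$, we obtain $\Delta(x)=\sum B_m/r_m$, where

$$B_m=\nu_ma_m\Big[2(m-2)-(M_m+1)a_m-\sum_{l=k}^{m-1}(M_l+M_m+2)a_l\Big].\tag{15}$$

Now choose

$$a_m=\mu\Big(\frac1{M_m}-\frac1{M_{m-1}}\Big),\qquad \mu=M_{k-1}.\tag{16}$$

Since $(M_l+2)a_l=2\mu/M_l$ and $\sum a_l$ telescopes, (15) becomes

$$B_m=\nu_ma_m(2k-6-\mu L_m),\qquad L_m=\sum_{l=k}^{m-1}\frac2{M_l}+\frac1{M_m}-\frac1{M_{m-1}}.\tag{17}$$

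Here $L_m$ increases with $m$, and $\mu L_q\le1$ if $k=q$. As $r_m\le\|x\|^2$, we have proved the following.

**THEOREM 2.1.** *Let $q\ge4$, and let $k$ be the least integer in $[4,q]$ for which $\mu L_q\le2k-6$. With the weights (16), all $B_m$ are nonnegative, and $X-\sum_{m=k}^qa_mw_m$ has efficiency at least $(p-2)^{-2}\sum_{m=k}^qB_m$.*

For $n=p=100$ this bound exceeds $0.53$, and for $n=p=1000$ it exceeds $0.66$, as against $1/3$ for (3). The dependence on the coordinate system can be removed by averaging over rotations, as Takemura [11] did for covariance estimation. By convexity this does not lower the efficiency.

## 3. Failure of the fully invariant estimators to be most efficient

When $n\ge p$, the estimators invariant under all nonsingular linear transformations are those of the form $[1-\psi(Q_p)/Q_p]X$.

**THEOREM 3.1.** *Let $n\ge p\ge3$. Every fully invariant estimator has efficiency at most $d/(d+2)$, but $e(p,n)>d/(d+2)$.*

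PROOF. Take $\Sigma=I$ and give $\xi$ the distribution $N(0,(\Lambda-1)I)$, with $\Lambda\ge1$. Then $E(X-\xi\mid X)=X/\Lambda$, and the average of $J$ is $(p-2)/\Lambda$. The average saving of a fully invariant $\varphi$ is

$$\frac1{\Lambda^2}E\|X\|^2\Big[1-\Big(\frac{\Lambda\psi(Q_p)}{Q_p}-1\Big)^2\Big]=\frac p\Lambda\Big[1-E\{W\psi(\Lambda/W)-1\}^2\Big],\tag{18}$$

where $W=\chi^2_d/\chi^2_{p+2}$ with independent numerator and denominator. The last expectation is therefore at most $1-e(\varphi)(p-2)/p$. Average it over $0\le\log\Lambda\le A$, keep only $|\log W|\le B$, and use $\log(\Lambda/W)\in[B,A-B]$ as the variable of integration. This gives

$$1-e(\varphi)\frac{p-2}p\ge\Big(1-\frac{2B}A\Big)\min_aE\big[(aW-1)^2;\,|\log W|\le B\big].$$

As $A\to\infty$ and then $B\to\infty$, the right side tends to $1-(EW)^2/EW^2=1-d(p-2)/[p(d+2)]$. This proves the first assertion.

For the second, put $a=(p-2)/(d+2)$ and $t=Q_{p-1}/Q_p$, and take

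$$g=aw_p+\epsilon f,\qquad f=\alpha(t)w_{p-1}+\beta(t)w_p,\qquad\alpha(t)=t(1-2t),\quad\beta(t)=-Ct.\tag{19}$$

For $\epsilon=0$ this gives (3). The corresponding $h$ is smooth away from the origin and homogeneous of degree $-1$. From (8),

$$Q_p\operatorname{div}f=(p-3)\alpha/t+2(1-t)\alpha'+(p-2)\beta.\tag{20}$$

To find $E[w_p'f\mid X=x]$, use (11) with $m=p$. We have $w_p'f=r_py'\Phi$, where $\Phi=\|u_p\|^2(\alpha u_{p-1}+\beta u_p)$, so the expectation is that of $\operatorname{div}_y\Phi$. Recall that $t=\|u_p\|^2/\|u_{p-1}\|^2$. By (12), the derivatives of $\|u_p\|^2$ and $t$ in the direction $u_{p-1}$ are $2\|u_p\|^2$ and $0$. In the direction $u_p$ they are $2\|u_p\|^2$ and $2t(1-t)$. Hence

$$Q_p\operatorname{div}_y\Phi=(d+3)\alpha+(d+2)\beta+2t(1-t)\beta'.\tag{21}$$

It follows that, with expectations conditional on $X=x$,

$$\Delta(x)=\frac{d(p-2)^2}{(d+2)r_p}+2\epsilon E\frac{G(t)}{Q_p}-\epsilon^2E\|f\|^2,$$

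where

$$G(t)=(p-3)\alpha/t+2(1-t)\alpha'-a(d+3)\alpha+2aCt(1-t).$$

This polynomial has $G(0)=p-1$ and $G(1)=1+a$. For large $C$ it therefore has a positive minimum on $[0,1]$. Now $EQ_p^{-1}=d/r_p$, while $\|f\|\le(1+C)\|K\|Q_p^{-1/2}$ shows that $r_pE\|f\|^2$ is bounded in $x$. A small positive $\epsilon$ thus gives efficiency greater than $d/(d+2)$. ∎

## 4. Reduction of the general problem to the triangular group

The next lemma is a form of the Hunt–Stein argument (see Kiefer [8]). We use the Markov–Kakutani theorem [4, V.10.6]: commuting continuous affine maps of a nonempty compact convex set into itself have a common fixed point.

**LEMMA 4.1.** *If some estimator has efficiency at least $c\ge0$, then so has an estimator of the form (9).*

PROOF. Let $\mathcal C$ be the set of $g(X,S)$, modulo null sets, for which $e(X-g)\ge c$. Each satisfies $Eg'\Sigma^{-1}g\le4p$ for all $\xi,\Sigma$.

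We first show that $g$ lies almost surely in the range of $Y$. Only $n<p$ needs attention. In this paragraph subscripts 1 and 2 denote the first $n$ and the remaining rows. Let

$$X_2=b+BX_1+\epsilon X_0,\qquad Y_2=BY_1+\epsilon Y_0,$$

where all entries of $b,B,X_0,X_1,Y_0,Y_1$ are independent and standard normal. Given $(b,B)$ this is a case of our model, with $g'\Sigma^{-1}g=\|g_1\|^2+\epsilon^{-2}\|g_2-Bg_1\|^2$. Therefore

$$g_2-Y_2Y_1^{-1}g_1=g_2-Bg_1-\epsilon Y_0Y_1^{-1}g_1\to0$$

in probability as $\epsilon\to0$. Given $(X_1,Y_1)$, the pair $(X_2,Y_2)$ is normal with a covariance matrix that is nonsingular even at $\epsilon=0$. So the law of $(X,Y)$ converges in total variation to a law equivalent to Lebesgue measure, and $g_2=Y_2Y_1^{-1}g_1$ almost everywhere. Thus $g=Kh(X,S)$ for some $h$.

All distributions of the model are equivalent. The set $\mathcal C$ is convex and bounded in $L^2(P_{0,I})$, and closed by Fatou's lemma, so it is weakly compact. Consider the nonsingular lower triangular $T$ whose first $q$ diagonal entries are positive. They act on $\mathcal C$ by $g\mapsto T^{-1}g(TX,TST')$. Each such map is weakly continuous on $\mathcal C$, as one sees by using the dense set of bounded test functions supported where the relevant likelihood ratio is bounded. The group is solvable, so repeated application of the Markov–Kakutani theorem along its derived series yields a fixed point.

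For this fixed point, $h(TX,TST')=h(X,S)$ almost everywhere for each $T$. Use as coordinates $z$, $K$ and, if $n<p$, the last $p-n$ coordinates of $X-Kz$. The group fixes $z$ and has an open orbit of full measure in the other coordinates. By Fubini's theorem, $h$ is almost everywhere a function of $z$. ∎

Now take $\Sigma=I$ and give the $\xi_m$ independent $N(0,v_m-1)$ distributions, so that the $X_m$ are independent $N(0,v_m)$. Put $Q_0=0$ and, for $m\le q$,

$$\omega_m=\frac1{v_m+Q_{m-1}},\qquad\theta_m=\frac{(\nu_m+1)z_m^2}{v_m+Q_m},\qquad n_m=\nu_m+1-\theta_m.\tag{22}$$

Then $\theta_m=\omega_mn_mz_m^2$. Let $K_m$ be the $m$th row of $K$. From $X_m=K_mz$ we see that, given $z_1,\dots,z_{m-1}$,

$$z_m\sim(v_m+Q_{m-1})^{1/2}N/\chi_{\nu_m},\tag{23}$$

with $N$ standard normal and independent of the denominator. Hence $\theta_m/(\nu_m+1)$ is a $\mathrm{Beta}(1/2,\nu_m/2)$ variable independent of $z_1,\dots,z_{m-1}$. So $E\theta_m=1$, and each moment of $\theta_m$ is bounded by that of $\chi^2_1$.

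The change of variables from $X^{(q)}$ to $z$ has Jacobian $\prod K_{mm}$. Given $z$, the rows of $K$ are therefore independent, and for $m\le q$ the density of $K_m$ is proportional to

$$K_{mm}^{\nu_m}\exp\{-\|K_m\|^2/2-(K_mz)^2/2v_m\}.$$

Given $K_{mm}$ also, the first $m-1$ entries are normal with mean $-K_{mm}\omega_mz_mz^{(m-1)}$ and covariance $I-\omega_mz^{(m-1)}z^{(m-1)\prime}$. Integrating them out gives $E(K_{mm}^2\mid z)=n_m$. Writing $\Gamma_m=E(K_m'K_m\mid z)$ and $P_m=h'z^{[m]}$, we find

$$h'\Gamma_mh=\|h^{[m-1]}\|^2-\omega_mP_{m-1}^2+n_m(h_m-\omega_mz_mP_{m-1})^2,\tag{24}$$

$$\zeta^m:=\Gamma_mz/v_m=\omega_m\big[(1-\theta_m)z^{[m-1]}+n_m(z^{[m]}-z^{[m-1]})\big].\tag{25}$$

Let $\Gamma=\sum_{m\le q}\Gamma_m+(p-q)I$ and $\zeta=\sum_{m\le q}\zeta^m$. Since $E(X_m-\xi_m\mid X)=X_m/v_m$, the average saving of (9) is

$$E(2h'\zeta-h'\Gamma h)\le E\zeta'\Gamma^{-1}\zeta.$$

By Jensen's inequality the average of $J$ is at least $(p-2)^2/\sum v_m$. Lemma 4.1 now gives

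$$(p-2)^2e(p,n)\le\Big(\sum_{m=1}^pv_m\Big)E\zeta'\Gamma^{-1}\zeta.\tag{26}$$

The right side is unchanged when all $v_m$ are multiplied by a constant, so (26) holds for all positive $v_m$.

## 5. The case where $n$ is not much larger than $p$

**THEOREM 5.1.** *Let $0<\alpha<1/3$. There are positive $c,C,p_0$, depending only on $\alpha$, such that (5) holds whenever $p\ge p_0$ and $1\le d=n-p+1\le p^\alpha$.*

PROOF. Throughout, $p$ is large, and $c,C$ may change from line to line.

*Construction of an estimator.* Fix $b\in(2/3,1-\alpha)$, and put $\nu=\lceil p^{2/3}\rceil$ and $L=\lfloor(b-2/3)\log_2p\rfloor$. Let $\mathcal I$ consist of the $L$ indices $m$ with $\nu_m=\nu,2\nu,\dots,2^{L-1}\nu$. Its least member $k$ and greatest member $j$ satisfy $p-2p^b\le k\le j\le p-2$. Take $g=(k-2)G$, where

$$G=\pi\frac X{\nu Q_j}+(1-\pi)\bar w,\qquad\bar w=\frac1L\sum_{m\in\mathcal I}\frac{w_m}{\nu_m},\qquad\pi=\min\Big(1,\frac{\nu Q_j}{dQ_p}\Big).\tag{27}$$

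The first term measures the length of $X$ accurately by ignoring its last coordinates. The second takes over when those coordinates appear large.

Condition on $X=x$. By homogeneity suppose $r_j=1$, and write

$$\tau=1/r_p\le1,\qquad A=L^{-1}\sum_{m\in\mathcal I}1/r_m\ge1.$$

In this part, $O(a)$ denotes a random variable whose conditional $L^s$ norm, for each fixed $s$, is at most $C_sa$, uniformly in $x$, $n$ and large $p$. By (12), $V_m=r_m/(\nu_mQ_m)$ and its reciprocal are $1+O(\nu^{-1/2})$ for $m\in\mathcal I$. Also $\pi=\min(1,\tau W/V_j)$, where $W\sim\chi^2_d/d$. With $\pi_0=\min(1,\tau W)$, we have

$$\pi=O(\tau),\qquad\pi-\pi_0=O(\tau\nu^{-1/2}).\tag{28}$$

The first term of $G$ has divergence $(p-2)\pi V_j$. For $m\in\mathcal I$, the derivative of $\pi$ in the direction $z^{[m]}$ is at most $2\pi Q_m/Q_j$. Since $k-2\le p-4$, it follows that

$$\frac{\operatorname{div}G}{k-2}\ge\pi V_j+\frac{1-\pi}L\sum_{m\in\mathcal I}\frac{V_m}{r_m}=\pi_0+(1-\pi_0)A+O(A\nu^{-1/2}).\tag{29}$$

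For $l\in\mathcal I$ and $m\ge l$, the variable $x^{(m)\prime}w_l^{(m)}$ is, given $Y^{(l)}$, normal with mean $r_l/Q_l$ and variance $(r_m-r_l)/Q_l$. Hence

$$x^{(m)\prime}w_l^{(m)}/\nu_l=1+O\big((r_m/\nu r_l)^{1/2}\big).\tag{30}$$

In particular $x'\bar w=1+O((A/\nu\tau)^{1/2})$. Given $Y^{(m)}$, the sum in (13) has $p-m\le\nu_m$ independent terms, with mean $1/Q_m$ and size $(Q_lQ_m)^{-1/2}$. So for $l\le m$ in $\mathcal I$,

$$\frac{w_l'w_m}{\nu_l\nu_m}=\frac1{r_m}\Big(1+\frac{p-m}{\nu_l}\Big)+O(\nu^{-1/2}/r_l).$$

Here $(p-m)/\nu_l\le\nu_m/\nu_l$, and $\sum_i2^{-|i|}=3$. Thus $\|\bar w\|^2$ differs by $O(A\nu^{-1/2})$ from a constant no larger than $(1+3/L)A$. With (28), this gives

$$\|G\|^2\le\pi_0^2/\tau+2\pi_0(1-\pi_0)+(1-\pi_0)^2(1+3/L)A+O(A\nu^{-1/2}).$$

Combining this with (29), we get

$$\frac{\Delta(x)}{(k-2)^2}\ge A\Big\{E\Big[1-\pi_0^2-\frac3L(1-\pi_0)^2\Big]-C\nu^{-1/2}\Big\}+\Big(2-\frac1\tau\Big)E\pi_0^2.\tag{31}$$

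For $L\ge6$ the expectation in braces is at least $E(1-W)_+/2\ge cd^{-1/2}$. The coefficient of $A$ is therefore positive, and we may replace $A$ by 1.

Let $c_0=\inf_dE[W;W\le1]$, which is positive by the central limit theorem. Then

$$\tau-E\pi_0^2=E(\tau W-\pi_0^2)\ge E[\tau W(1-\tau W);W\le1]\ge c_0\tau(1-\tau).$$

Also $E(1-\pi_0)^2\le E(1-\tau W)^2\le(1-\tau)^2+2\tau/d$. The right side of (31) is thus at least

$$\tau+(c_0-3/L)(1-\tau)^2-6\tau/(Ld)-C\nu^{-1/2}.$$

Using $1\le2\tau+4(1-\tau)^2$ in the last term, we conclude that

$$\Delta(x)\ge\frac{(k-2)^2}{\|x\|^2}\Big(1-\frac6{Ld}-C\nu^{-1/2}\Big).$$

Both $\nu^{-1/2}$ and $(p-k)/p$ are $o(1/(d\log p))$. This proves the right-hand inequality of (5).

*The bound for all estimators.* By lemma 4.1 it suffices to consider $\varphi=Kf(z)$ with $e(\varphi)\ge0$. Define $\epsilon\in[0,1]$ by $\epsilon p=p-(p-2)e(\varphi)$. We compare the risk at the origin with an average risk elsewhere, in the spirit of Brown and Low [2].

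Let $E_0$ refer to $\xi=0$, that is, to $v_m\equiv1$. The conditional risk $\mathcal E=f'\Gamma f$ satisfies $E_0\mathcal E\le\epsilon p$. Put

$$D_m=\min_b\{\|f^{[m]}-bz^{[m]}\|^2+b^2\},$$

the minimum being attained at $b_m=f'z^{[m]}/(1+Q_m)$. Direct calculation gives

$$D_m-D_{m-1}=(f_m-b_{m-1}z_m)^2\frac{1+Q_{m-1}}{1+Q_m},\qquad(b_m-b_{m-1})^2=\delta_m(D_m-D_{m-1}),$$

where $\delta_m=(1+Q_{m-1})^{-1}-(1+Q_m)^{-1}$. By (24), $f'\Gamma_mf=D_{m-1}+(\nu_m+1)(D_m-D_{m-1})$, so that $\mathcal E=\sum M_m(D_m-D_{m-1})$. Since $M_m\ge d$, this and Schwarz's inequality yield

$$\|f-b_pz\|^2\le\mathcal E/d,\qquad b_p^2\le\mathcal EU,\qquad U=\sum_{m=1}^p\delta_m/M_m.\tag{32}$$

By (12) and (23), $\delta_m$ is the product of independent $\mathrm{Beta}((\nu_m+1)/2,(m-1)/2)$ and $\mathrm{Beta}(1/2,\nu_m/2)$ variables, the first being 1 if $m=1$. It is therefore $\mathrm{Beta}(1/2,n/2)$, and $(E_0U^4)^{1/4}\le C(\log p)/p$.

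Now put $\tau=1/(1024\sqrt d)$ and $\beta=\tau p/d$. Let $E_1$ refer to the prior with $v_m=1+\beta$ for $m>p-d$ and $v_m=1$ otherwise. By Jensen's inequality,

$$E_1\|\varphi-\xi\|^2\le p-\frac{(1-\epsilon)(p-2)}{1+\tau}\le p(\tau-\tau^2/2+\epsilon)+2.\tag{33}$$

Under either prior, $\omega=(1+Q_{p-d})^{-1}$ is $\mathrm{Beta}(d,(p-d)/2)$ and independent of $\xi$. Its mean is at most $2d/p$ and its variance at most $4d/p^2$. By Chebyshev's inequality, the event $\mathcal A=\{\omega\le256d/p\}$ has probability at least $1-\tau/4$. Bound the loss below by $\|\xi\|^2-2\xi'\varphi$ on $\mathcal A$, and by zero elsewhere. Then (33) gives

$$\tau^2p/4\le\epsilon p+2+2E_1[\xi'\varphi;\mathcal A].\tag{34}$$

We have $E_1(\xi'\varphi\mid z)=\beta f'\zeta^*$, where $\zeta^*=\sum_{m>p-d}\zeta^m$ is computed for the second prior. Let $\Theta=\sum_{m>p-d}(1+\theta_m^0)$, where $\theta_m^0\ge\theta_m$ is given by (22) with $v_m=1$. For these $m$ we have $\omega_mQ_{m-1}\le1$, $\omega_m\le\omega$ and $n_m\le2d$. So (25) gives

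$$|z'\zeta^*|\le\Theta,\qquad\|\zeta^*\|\le\sqrt\omega\,(\Theta+\sqrt{2d\Theta})\le3\Theta\sqrt\omega.$$

By (32), on $\mathcal A$,

$$|f'\zeta^*|\le\sqrt{\mathcal E}\,\Theta\,(\sqrt U+48p^{-1/2}).\tag{35}$$

Let $\mathcal L$ be the likelihood ratio of the two laws of $z$. By (23) it is a product of $d$ conditional likelihood ratios. Each is a conditional expectation of the likelihood ratio of $N(0,1+a)$ to $N(0,1)$, where $a\le\beta\omega\le1/(4\sqrt d)$ on $\mathcal A$. That ratio has fourth moment $(1+a)^{-3/2}(1-3a)^{-1/2}\le\exp(Ca^2)$. Successive conditioning shows that $E_0[\mathcal L^4;\mathcal A]\le C$.

Apply Hölder's inequality with exponents $4,2,8,8$ to $\mathcal L$ and the three factors in (35). Since $(E_0\Theta^8)^{1/8}\le Cd$, we obtain $E_1[\xi'\varphi;\mathcal A]\le C\tau p\sqrt{\epsilon\log p}$. Thus (34) implies

$$\tau^2/4\le\epsilon+2/p+C\tau\sqrt{\epsilon\log p},$$

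whence $\epsilon\ge c/(d\log p)$. Finally $1-e(\varphi)\ge\epsilon-2/(p-2)$, and the left-hand inequality of (5) follows. ∎

## 6. The limiting efficiency when $S$ is singular

**THEOREM 6.1.** *If $p\to\infty$ and $n/p\to\gamma\in(0,1)$, then $e(p,n)\to\bar e(\gamma)$, as defined in (6). The efficiency of the estimator of theorem 2.1 has the same limit.*

PROOF. Put $\delta=1-\gamma$. The equation in (6) has a unique root $\sigma$, which lies in $(\delta,1)$. Let

$$\ell=\log(\sigma/\delta),\qquad s=1-\sigma,\qquad\kappa=(1+\gamma-\sigma)/2,\qquad M(t)=1+\gamma-2t.$$

Then $0<\kappa<\gamma$, $\sigma\ell=2\kappa$, $s=2\kappa-\gamma$ and $\bar e(\gamma)=s-(\gamma-\kappa)^2$.

*The estimator.* In theorem 2.1 we have $M_q/p\to\delta$ and $L_m=\log(\mu/M_m)+O(1/p)$ uniformly. The condition on $k$ reads $\mu(1+L_q)\le n+p-2$. Hence $\mu/p\to\sigma$ and $k/p\to\kappa$. By (17),

$$\frac1{p^2}\sum B_m\to\int_\kappa^\gamma\frac{2\sigma^2(\gamma-t)}{M^2}\log\frac M\delta\,dt=\frac{\sigma^2}2\int_0^\ell u(1-e^{-u})\,du=\bar e(\gamma).\tag{36}$$

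It remains to find $v_m$ for which (26) gives the same limit.

*The prior.* Define functions of $t$ by

$$H=s,\qquad F=(\gamma-\kappa)^2+s(\gamma-t),\qquad Q=t/F\qquad(0\le t\le\kappa),$$

$$H=\frac\sigma2\Big(\log\frac M\delta-1+\frac\delta M\Big),\qquad F=\frac\sigma2(\gamma-t)\log\frac M\delta,\qquad Q=\frac1{\gamma-t}\qquad(\kappa\le t<\gamma).$$

The values of $H,F,Q,Q'$ agree at $\kappa$, and $H$ decreases from $s$ to 0. On each interval differentiation gives $F'=MH'-H$ and $(FQ')'=HQ'$. Also $F(\gamma)=0$ and $F(0)Q'(0)=1$. With $P(t)=\int_0^tH\,dQ$, therefore,

$$MH-\int_t^\gamma H=F=\frac{1+P}{Q'}.\tag{37}$$

It follows that $1+P\le\sigma/\delta$ and, on putting $t=0$, that $\int_0^\gamma H=\bar e(\gamma)$.

The function $(\gamma-t)Q=1-(\kappa-t)_+^2/F$ rises from 0 to 1. Its derivative $v=(\gamma-t)Q'-Q$ is continuous, positive on $[0,\kappa)$ and zero afterward. Extend $v$ by zero to $[0,1]$ and take $v_m=v(m/p)+1/p$. Then $\sum v_m/p\to1$, and by (26) we need only prove

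$$\limsup E\zeta'\Gamma^{-1}\zeta/p\le\int_0^\gamma H.\tag{38}$$

*Uniform integrability.* The variable $\Omega=\max_m\omega_m$ has bounded moments of each fixed order for large $p$. Indeed, $v_m\ge c>0$ for $m\le m_0=\lfloor\kappa p/2\rfloor$. For larger $m$ we have $\omega_m\le1/Q_{m_0}$, which by (12) is at most a constant times $\chi^2_{\nu_{m_0}}/\chi^2_{m_0}$. From (25), with sums stopping at $n$,

$$\zeta_i=z_i\Big[\omega_in_i+\sum_{m>i}\omega_m(1-\theta_m)\Big].\tag{39}$$

Use (22) and the inequality $(v_i+Q_i)\omega_m\le1+v_i\Omega$ for $m>i$. They give

$$\zeta_i^2\le\frac{\Omega\theta_i(1+v_i\Omega)^2}{\nu_i+1}\Big[\nu_i+1+\sum_{m>i}|1-\theta_m|\Big]^2.$$

The sum has $\nu_i-1$ terms, so Hölder's inequality yields

$$(E\zeta_i^4)^{1/2}\le C\nu_i.\tag{40}$$

Since $\Gamma\ge(p-n)I$, the variables $\zeta'\Gamma^{-1}\zeta/p$ are bounded in $L^2$. It is thus enough to prove the bound in (38) in probability.

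*An approximate solution of $\Gamma h=\zeta$.* Fix $0<\eta<\gamma-\kappa$ and let $n'=\lfloor(\gamma-\eta)p\rfloor$. Take $h_i=H_iz_i$, where $H_i=H(i/p)$ for $i\le n'$ and $H_i=0$ otherwise. With $R=\zeta-\Gamma h$,

$$\zeta'\Gamma^{-1}\zeta=h'\zeta+h'R+R'\Gamma^{-1}R\le h'\zeta+\|h\|\,\|R\|+\frac{\|R\|^2}{p-n}.\tag{41}$$

Equations (24) and (39) give

$$R_i=z_i\Big[\omega_in_i(1+P_{i-1})-(p-i+n_i)H_i+\sum_{m>i}\theta_mH_m+\sum_{m>i}\omega_m(1+P_{m-1})(1-\theta_m)\Big].\tag{42}$$

The following approximations hold in probability, uniformly for $i\le n'$, with $t=i/p$. By (12), the law of large numbers and monotonicity, $Q_i=Q(t)+o(1)$. Summation by parts then gives $P_i=P(t)+o(1)$. Since $\max\theta_i=o(p)$, we also have $n_i/p=\gamma-t+o(1)$ and $\omega_in_i/p=1/Q'(t)+o(1)$.

The last sums in (39) and (42), and $\sum_{m>i}(\theta_m-1)H_m$, are increments of martingale transforms. Their coefficients are predictable and, in probability, uniformly bounded. On truncating the coefficients and applying Doob's inequality, we see that these sums are uniformly $O(\sqrt p)$ in probability.

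Consequently $h'\zeta/p\to\int_0^{\gamma-\eta}H$ and $\|h\|^2\le sP_{n'}\le\sigma/\delta+o(1)$. By (37), the bracket in (42), divided by $p$, tends uniformly to $-\int_{\gamma-\eta}^\gamma H$, which is at most $\eta$ in absolute value. As $Q_{n'}\to1/\eta$,

$$p^{-2}\sum_{i\le n'}R_i^2\le\eta+o(1).$$

For $i>n'$ we have $R_i=(1+P_{n'})\zeta_i$, and (40) gives $E\sum_{i>n'}\zeta_i^2\le C\eta^2p^2$ for large $p$, with $C$ independent of $\eta$. Substitute these estimates in (41), and let $p\to\infty$ and then $\eta\to0$. For every $\epsilon>0$, the probability that $\zeta'\Gamma^{-1}\zeta/p>\int_0^\gamma H+\epsilon$ tends to zero. This proves (38). ∎

From (6) and (36), $\bar e(\gamma)\sim\gamma^3/6$ as $\gamma\to0$, and $1-\bar e(\gamma)\sim2/\log[1/(1-\gamma)]$ as $\gamma\to1$. The values at $\gamma=0.5$, $0.9$ and $0.99$ are about $0.03$, $0.26$ and $0.54$. Thus, in the limit, the last one per cent of the first $p$ degrees of freedom accounts for nearly half of the saving. By monotonicity in $n$ and the trivial bound $e(p,n)\le p/(p-2)$, the limit is 1 whenever $\liminf n/p\ge1$.

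For comparison, the estimators proved in [3] to be better than $X$ for $p>n\ge3$ have the form

$$X-\frac{\psi(X'S^+X)}{X'S^+X}SS^+X,\qquad0\le\psi\le\frac{2(n-2)}{p-n+3},$$

with $\psi$ continuous. Take $\xi=0$ and $\Sigma=\operatorname{diag}(I_n,\epsilon^2I_{p-n})$, and let $\epsilon\to0$. In standardized coordinates the estimator tends to $X-\psi(Q_n)w_n$, whose saving is at most $2E[\psi(Q_n)r_n/Q_n]\le2\sup\psi$. By Fatou's lemma their efficiency is at most $4/(p-n+3)$, which tends to zero under the conditions of theorem 6.1.

## 7. Some unsolved problems

(i) What is $e(p,n)$ for fixed $p$ and $n$? Even for $n=p=3$, theorem 3.1 shows only that it exceeds $1/3$.

(ii) Does $(1-e(p,p))\log p$ converge, and to what limit?

(iii) Is $1-e(p,n)$ of order $1/[d\log(1+n/d)]$ for all $n\ge p$? The error estimates for (27) are too crude to decide this beyond the range of theorem 5.1.

(iv) We have not considered whether our estimators are admissible. Is there a simple generalized Bayes estimator which attains (5) or (6)?
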